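# On the Liesen–Parlett criterion for nonsymmetric saddle point matrices: a proof by completing one square

Claude

*Autonomous unpublished manuscript*

**Summary** Negating the second block row of a symmetric saddle point matrix gives a matrix $\mathcal A$ that is symmetric with respect to a one-parameter family of bilinear forms. Liesen and Parlett determined exactly which of these forms are inner products. We prove their theorem, for arbitrary real symmetric diagonal blocks, by completing one square and applying the definition of the matrix norm. The device is classical, and for the criterion alone the saving over textbook arguments is modest. However, the same square also shows, in one further computation, that $\mathcal A$ is positive definite in each of these inner products, provided that its (2,2) block is positive semidefinite and its (2,1) block has full row rank. Under these assumptions, the positive spectrum of $\mathcal A$ and the existence of a conjugate gradient (CG) method follow without a stability theorem or a field of values argument.

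**Key words** saddle point problem – positive definite block matrices – non-standard inner products – conjugate gradient method

*Mathematics Subject Classification:* 15A63, 65F10, 15A18

## 1 Introduction

Discretized flow problems and constrained optimization problems frequently lead to symmetric indefinite linear systems in saddle point form; a broad account is given in [1]. After a change of sign in the second block row, the system matrix reads

$$
\mathcal A \equiv \begin{bmatrix} A & B^T\\ -B & C\end{bmatrix}, \tag{1.1}
$$

with $A=A^T\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, and $C=C^T\in\mathbb R^{m\times m}$. In typical applications $A>0$, $C\ge 0$, and $m\le n$. Although $\mathcal A$ is in general not symmetric, the CG method applies to it once we have an inner product in which $\mathcal A$ is symmetric and positive definite.

Extending work on the case $C=0$ in [5,2], Liesen and Parlett [10] studied a family of symmetric matrices $\mathcal M(\gamma)$, $\gamma\in\mathbb R$, as candidates for such an inner product. Their main theorem [10, Theorem 2.2] characterizes the values of $\gamma$ for which $\mathcal M(\gamma)>0$. Its proof uses a congruence, a Schur complement, and a chain of matrix inequalities. To reach the CG method, they then show that $\mathcal M(\gamma)\mathcal A>0$ when also $C\geq 0$ and $B$ has rank $m$. This step uses the spectral theorem, a stability theorem from [1], and a theorem of Givens [6] on fields of values. Inner products for more general matrices of the form (1.1) are constructed in [11], and the related Bramble–Pasciak approach [4] is analyzed in [7].

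Here we obtain both steps from a single change of variables. It completes the square in the *second* block, whereas the elimination in [10] pivots on the first. No result of [10] is used in our proofs, and none of the conclusions is claimed to be new.

Section 2 contains the proof of the main theorem and a comparison with earlier proofs. In Section 3 we use the same square to show the definiteness of $\mathcal M(\gamma)\mathcal A$ and to locate the spectrum of $\mathcal A$. In Section 4 we deduce that the CG method is well defined.

*Notation.* For a real symmetric matrix $G$ we write $G>0$ ($G\ge0$) if it is positive definite (semidefinite), and $\lambda_{\min}(G)$, $\lambda_{\max}(G)$ for its extreme eigenvalues. We put $(u,v)_G\equiv v^TGu$. If $G>0$, then $G^{1/2}$ is its symmetric positive definite square root, and $\|u\|_G\equiv(u,u)_G^{1/2}$. The Euclidean norm is $\|u\|$, and $\|X\|\equiv\max_{\|u\|=1}\|Xu\|$.

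## 2 Analysis of the matrix $\mathcal M(\gamma)$

In this section $A$ and $C$ are arbitrary real symmetric matrices, and $B$ may have any rank. For $\gamma\in\mathbb R$ let $P\equiv A-\gamma I$ and $Q\equiv\gamma I-C$, and define

$$
\mathcal J\equiv\begin{bmatrix} I&0\\0&-I\end{bmatrix},\qquad
\mathcal M=\mathcal M(\gamma)\equiv\mathcal J(\mathcal A-\gamma I)=\begin{bmatrix}P&B^T\\B&Q\end{bmatrix}. \tag{2.1}
$$

Since $\mathcal J^2=I$, we have $\mathcal A=\gamma I+\mathcal J\mathcal M$, and therefore

$$
\mathcal M\mathcal A=\gamma\mathcal M+\mathcal M\mathcal J\mathcal M. \tag{2.2}
$$

The right hand side is symmetric, so $\mathcal A$ is symmetric with respect to $(\cdot,\cdot)_{\mathcal M}$ for every $\gamma$. The following theorem decides when this form is an inner product.

**Theorem 2.1** (Liesen and Parlett) *Let $A$ and $C$ be real symmetric, and let $\gamma\in\mathbb R$. Then $\mathcal M(\gamma)>0$ if and only if*

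$$
\lambda_{\min}(A)>\gamma>\lambda_{\max}(C) \tag{2.3}
$$

*and the matrix $X\equiv(\gamma I-C)^{-1/2}B(A-\gamma I)^{-1/2}$ satisfies $\|X\|<1$.*

*Proof* Condition (2.3) says that the diagonal blocks $P$ and $Q$ are positive definite. This is necessary for $\mathcal M>0$, so we may assume it. For $z=[x;\,y]$ with $x\in\mathbb R^n$ and $y\in\mathbb R^m$, make the invertible (block triangular) change of variables

$$
u\equiv P^{1/2}x,\qquad w\equiv Q^{-1/2}(Bx+Qy)=Xu+Q^{1/2}y. \tag{2.4}
$$

Then $\|u\|^2=x^TPx$ and $\|w\|^2=\|Xu\|^2+2y^TBx+y^TQy$, so that

$$
(z,z)_{\mathcal M}=\bigl(\|u\|^2-\|Xu\|^2\bigr)+\|w\|^2. \tag{2.5}
$$

Since $u$ and $w$ vary independently, this form is positive definite exactly when $\|Xu\|<\|u\|$ for all $u\ne0$, that is, when $\|X\|<1$. □

Theorem 2.1 is an instance of a classical criterion for $2\times2$ block matrices, of which we know three standard proofs. (The last two are usually written for the semidefinite version.)

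1. The first shows that $\mathcal M$ is congruent to $P\oplus(Q-BP^{-1}B^T)$. It then transforms $Q>BP^{-1}B^T$ into $I>XX^T$, and this into a norm bound. This is the route of [10]; see also [9, Section 7.7] and the factorization used in [13, Theorem 4].
2. The second scales $\mathcal M$ to $[I\ X^T;\ X\ I]$ and reduces this matrix to small blocks by a singular value decomposition of $X$; see [3, Section 1.3].
3. The third starts from the same scaled matrix. It proves one implication by the Cauchy–Schwarz inequality and the other by choosing a pair of test vectors; see [12, Lemma 3.1].

The proof above needs no Schur complement lemma, no matrix inequalities, no singular value decomposition, and no Cauchy–Schwarz estimate. Apart from the square roots, which already occur in the statement, it uses only the definitions of definiteness and of $\|X\|$. Both implications are read off from the one identity (2.5).

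We stress that completing the square is block Gaussian elimination written for quadratic forms. Thus (2.5) is a streamlined relative of the first proof and not a new principle. The larger saving comes from using it a second time.

## 3 Definiteness and spectrum of $\mathcal A$

The only negative contribution in (2.2) comes from the second block of $\mathcal J$. By (2.4), the second block of $\mathcal Mz$ is $Q^{1/2}w$. Hence this contribution depends only on $w$, and the square $\|w\|^2$ in (2.5) can absorb it. This is the reason for completing the square in the second block.

**Theorem 3.1** *Suppose that $C\ge0$ and $\mathcal M(\gamma)>0$. Then $\mathcal M(\gamma)\mathcal A\ge0$. If in addition $B$ has rank $m$, then $\mathcal M(\gamma)\mathcal A>0$.*

*Proof* With $u$ and $w$ as in (2.4) and $f\equiv Px+B^Ty$, we have $\mathcal Mz=[f;\,Q^{1/2}w]$. Using (2.2), (2.5), and $\gamma I-Q=C$, we obtain

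$$
\begin{aligned}
(\mathcal Az,z)_{\mathcal M}
&=\gamma\,(z,z)_{\mathcal M}+\|f\|^2-w^TQw\\
&=\gamma\bigl(\|u\|^2-\|Xu\|^2\bigr)+w^TCw+\|f\|^2 .
\end{aligned}\tag{3.1}
$$

By Theorem 2.1, $\gamma>\lambda_{\max}(C)\ge0$ and $\|X\|<1$, so all three terms are nonnegative. If their sum vanishes, then $u=0$ and $f=0$, which gives $x=0$ and $B^Ty=0$. When $B$ has rank $m$, this forces $z=0$. □

The spectral properties of $\mathcal A$ are now consequences of definiteness, while in [10] they are needed to prove it.

**Corollary 3.2** *Suppose that $C\ge0$ and $\mathcal M(\gamma)>0$. Then $\mathcal A$ has real nonnegative eigenvalues and an $\mathcal M(\gamma)$-orthonormal basis of eigenvectors. If $B$ has rank $m$, then the eigenvalues are positive, and $\mathcal M(\gamma)\mathcal A^k$ is symmetric positive definite for every integer $k\ge0$.*

*Proof* By (2.2) and Theorem 3.1, the matrix

$$
\mathcal T\equiv\mathcal M^{1/2}\mathcal A\,\mathcal M^{-1/2}=\mathcal M^{-1/2}(\mathcal M\mathcal A)\mathcal M^{-1/2} \tag{3.2}
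$$

is symmetric positive semidefinite, and it is definite if $B$ has rank $m$. Write $\mathcal T=U\Lambda U^T$ with $U$ orthogonal and $\Lambda$ diagonal, and put $\mathcal Y\equiv\mathcal M^{-1/2}U$. Then $\mathcal A\mathcal Y=\mathcal Y\Lambda$ and $\mathcal Y^T\mathcal M\mathcal Y=I$. Hence $\mathcal Y^T(\mathcal M\mathcal A^k)\mathcal Y=\Lambda^k$, and all assertions follow. □

Corollary 3.2 recovers [10, Corollary 3.2 and Lemma 4.3]. The assumptions on $C$ and $B$ cannot simply be omitted. To see this, let $n=m=1$, $A=1$, $B=0$, and $\gamma=1/2$. Then $\mathcal M(\gamma)>0$ for both $C=-1$ and $C=0$, but $\mathcal A$ has the eigenvalue $-1$ in the first case and is singular in the second.

We have not found the identity (3.1) in the literature. It is similar in spirit to the explicit factorization that shows definiteness in the Bramble–Pasciak method, where the inner product matrix is block diagonal; see [4] and [7, Section 1].

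## 4 The conjugate gradient (CG) method for $\mathcal A$

Consider a linear system $\mathcal Az=b$ and an initial guess $z_0$. Put $p_0=r_0=b-\mathcal Az_0$, and, as long as $r_i\neq0$, compute

$$
\begin{gathered}
\alpha_i=\frac{(r_i,r_i)_{\mathcal M}}{(\mathcal Ap_i,p_i)_{\mathcal M}},\qquad
z_{i+1}=z_i+\alpha_ip_i,\qquad
r_{i+1}=r_i-\alpha_i\mathcal Ap_i,\\
\beta_{i+1}=\frac{(r_{i+1},r_{i+1})_{\mathcal M}}{(r_i,r_i)_{\mathcal M}},\qquad
p_{i+1}=r_{i+1}+\beta_{i+1}p_i .
\end{gathered}\tag{4.1}
$$

These are the recurrences implemented in [10, Algorithm 4.2]. We write $K_i(T,r)\equiv\operatorname{span}\{r,Tr,\dots,T^{i-1}r\}$.

We use the classical result of Hestenes and Stiefel [8] in the following form. Let (4.1) be run in exact arithmetic, with a symmetric positive definite matrix $T$ of order $N$ in place of $\mathcal A$ and with $I$ in place of $\mathcal M$. Then no denominator vanishes, and the solution is reached in at most $N$ steps. The direction vectors are $T$-orthogonal, and the $i$th iterate minimizes the $T$-norm of the error over $z_0+K_i(T,r_0)$.

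**Corollary 4.1** *Suppose that $C\ge0$, that $B$ has rank $m$, and that $\mathcal M(\gamma)>0$. Then, in exact arithmetic, the iteration (4.1) is well defined and finds $z=\mathcal A^{-1}b$ in at most $n+m$ steps. Until termination, the vectors $p_i$ are $\mathcal M\mathcal A$-orthogonal, and $z_i$ minimizes $\|z-v\|_{\mathcal M\mathcal A}$ over all $v\in z_0+K_i(\mathcal A,r_0)$.*

*Proof* For any vector $v$ write $\widehat v\equiv\mathcal M^{1/2}v$. With $\mathcal T>0$ as in (3.2),

$$
\widehat{\mathcal Av}=\mathcal T\widehat v,\qquad
(v,v')_{\mathcal M}=(\widehat v,\widehat{v'})_I,\qquad
(v,v')_{\mathcal M\mathcal A}=(\widehat v,\widehat{v'})_{\mathcal T}.
$$

Hence multiplication by $\mathcal M^{1/2}$ turns (4.1) into the classical CG iteration for $\mathcal T\widehat z=\widehat b$, and it maps $K_i(\mathcal A,r_0)$ onto $K_i(\mathcal T,\widehat r_0)$. The assertions now follow from the result of Hestenes and Stiefel. □

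This is the conclusion of [10, Corollary 4.6]. The passage to a symmetric matrix by the similarity transformation (3.2) is standard.

## 5 Concluding remarks

We have proved the criterion of Liesen and Parlett in full from the identity (2.5). For the criterion alone, the improvement over the shortest textbook proofs is one of economy: fewer tools are needed, but the underlying device is classical. Substituting (2.5) into (2.2) gives (3.1), which for $C\ge0$ and $B$ of rank $m$ displays the definiteness that the CG method requires. This one computation replaces the combination of spectral theory, stability, and fields of values used in [10].

The argument depends on $\mathcal M(\gamma)>0$. It says nothing about the iteration (4.1) for indefinite $\mathcal M(\gamma)$, or about its behavior in finite precision arithmetic.
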